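# Covering Numbers from Random Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the bounds of Bartlett, Kulkarni, and Posner on the $\mathcal L_1(dP)$ covering numbers of a function class in terms of its fat-shattering dimension. The upper bound is obtained by comparing the functions with random thresholds, discarding those that come close to a threshold, and counting the binary words that remain. It has small explicit constants and one logarithmic factor in place of two. We also reprove their bounds for functions of bounded variation, with slightly better constants. All proofs are self-contained.**

***Index Terms*—Bounded variation, covering numbers, fat-shattering dimension, probabilistic method, Sauer–Shelah lemma.**

## I. Introduction

For a nonempty subset $\mathcal F$ of a space with a (pseudo)metric $\rho$, the covering number $\mathcal N(\epsilon,\mathcal F,\rho)$ is the least number of closed balls of radius $\epsilon$ needed to cover $\mathcal F$. The centers need not lie in $\mathcal F$. Bartlett, Kulkarni, and Posner [5] proved two theorems about these numbers. The first determines the order of $\log\mathcal N$ for functions of bounded variation. The second, which is our main concern, states that there are constants $c_1,c_2$ such that every suitably measurable class $\mathcal F$ of $[0,1]$-valued functions satisfies

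$$\frac{\operatorname{fat}_{\mathcal F}(4\epsilon)}{32}\le\sup_P\log_2\mathcal N(\epsilon,\mathcal F,\mathcal L_1(dP))\le c_1\operatorname{fat}_{\mathcal F}(c_2\epsilon)\,[\log_2(1/\epsilon)]^2. \tag{1}$$

Here $P$ ranges over probability distributions, and $\operatorname{fat}_{\mathcal F}$ is the fat-shattering dimension, defined in Section III.

The difficulty in (1) is the upper bound. The proof in [5] combines a uniform convergence theorem with a covering bound on finite samples, which rests on the combinatorial method of Alon *et al.* [2] as refined by Bartlett and Long [6]. The simplest complete proof previously known to us is that of Mendelson and Vershynin [10], who removed one logarithm and treated the stronger $\mathcal L_2$ metric. They use a deviation lemma to split a separated class along one coordinate, and iterate the splitting to build a tree. They then discretize the class, bound the number of leaves by a count of shattered configurations, and use a random extraction of coordinates to remove the dependence on the size of the domain. Recent work [1], [4] reaches the optimal scale, with more logarithmic factors, through covering theorems for partial concept classes [3].

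We show that in $\mathcal L_1$ the ordinary Sauer–Shelah lemma for binary words is enough. No tree, discretization, concentration inequality, or uniform convergence theorem enters the upper bound. The outline is Dudley's argument for Vapnik–Chervonenkis classes [7], with the random thresholds that Pollard [12] uses for subgraphs. Treating a function as undefined when it is near a threshold is also an established idea [1], [4], [6]. The step we have not found in earlier work is to *discard* every function that comes near even one sampled threshold. About $(2/\epsilon)\ln N$ thresholds distinguish $N$ functions that are $\epsilon$ apart, and on average about $\sqrt N$ or more of these functions stay $\epsilon/8$ away from all the thresholds. Keeping only those costs a factor of two in $\log N$.

Section II treats bounded variation and Section III treats general classes. The upper bound in Section III can be read on its own.

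## II. Functions of Bounded Variation

Let $\mathcal F_1$ consist of the functions from $[0,T]$ to $[-V/2,V/2]$ whose total variation does not exceed $V$.

*Theorem 1:* If $0<\epsilon\le VT/12$, then

$$(\log_2e)\frac{VT}{48\epsilon}\le\log_2\mathcal N(\epsilon,\mathcal F_1,\mathcal L_1)\le\frac{11VT}{\epsilon}.$$

*Comments:*

- This contains [5, Theorem 1], where the constants are $54$ and $13$. That proof is already elementary, and our changes to it are modest.
- The upper bounds in [5] and [8] pass through differences of monotone functions. We encode each function directly by its rounded increments, in the manner of Kolmogorov and Tihomirov [9].

One lemma gives the lower bounds in both theorems. It is the standard count of cube vertices in a ball, as in [5], with a truncation step that allows arbitrary centers. On $\mathbb R^n$, put $\rho(u,v)=\frac1n\sum_i|u_i-v_i|$.

*Lemma 1:* Let $K\subseteq\mathbb R^n$, $r\in\mathbb R^n$, and $\epsilon>0$. Suppose that for each $\sigma\in\{-1,1\}^n$, some $v\in K$ has $\sigma_i(v_i-r_i)\ge2\epsilon$ for all $i$. Then $\mathcal N(\epsilon,K,\rho)\ge e^{n/8}$.

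*Proof:* Translate and scale so that $r=0$ and $\epsilon=1/2$. Truncating coordinates to $[-1,1]$ does not increase distances, so it turns a cover of $K$ into a cover of $\{-1,1\}^n$ with centers $a\in[-1,1]^n$. For such a center, $\rho(\sigma,a)=1-\frac1n\sum_i\sigma_ia_i$. Taking $\sigma$ uniformly at random and applying Markov's inequality to $\exp(\frac12\sum_i\sigma_ia_i)$, we find that the fraction of vertices within $1/2$ of $a$ is

$$\Pr\Big\{\sum_i\sigma_ia_i\ge n/2\Big\}\le e^{-n/4}\prod_i\cosh(a_i/2)\le e^{-n/8},$$

since $\cosh t\le e^{t^2/2}$. □

*Proof of Theorem 1:* Replacing $f(x)$ by $f(Tx)/V$ divides distances by $VT$, so assume $V=T=1$ and $\epsilon\le1/12$. For a given $n$, divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of equal length.

*Upper Bound:* Shift the range to $[0,1]$ and take $n=\lceil3/(2\epsilon)\rceil\le19/(12\epsilon)$. Given $f$, let $v_i$ be its variation on the closure of $I_i$, so that $\sum_iv_i\le1$. Let $k_i$ be an integer nearest to $nf((i-1)/n)$, and let $\phi$ equal $k_i/n$ on $I_i$. Then

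$$\|f-\phi\|_{\mathcal L_1}\le\frac1n\sum_i\Big(v_i+\frac1{2n}\Big)\le\frac3{2n}\le\epsilon.$$

Put $k_0=0$. Since $0\le k_1\le n$ and $|k_{i+1}-k_i|\le nv_i+1$ for $1\le i<n$, we have $\sum_{i=1}^n|k_i-k_{i-1}|\le3n$. Write each increment as a run of plus or minus signs followed by a comma, and pad the result with commas to length $4n$. This word determines $\phi$, so

$$\log_2\mathcal N(\epsilon,\mathcal F_1,\mathcal L_1)\le4n\log_23\le11/\epsilon.$$

*Lower Bound:* Take $n=\lfloor1/(4\epsilon)\rfloor\ge1/(6\epsilon)$. Every function that is constant on each $I_i$, with values $\pm2\epsilon$, belongs to $\mathcal F_1$. The map sending a function to its $n$ averages over the $I_i$ does not increase distances from $\mathcal L_1$ to $(\mathbb R^n,\rho)$. Lemma 1, applied with $r=0$ to the image of $\mathcal F_1$, gives $\mathcal N(\epsilon,\mathcal F_1,\mathcal L_1)\ge e^{n/8}\ge e^{1/(48\epsilon)}$. □

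## III. General Function Classes

Let $\mathcal F$ be a nonempty class of measurable functions from a measurable space $X$ to $[0,1]$. For $\gamma>0$, the class *$\gamma$-shatters* $(x_1,\dots,x_n)$ if there are thresholds $r_1,\dots,r_n\in[0,1]$ such that each $b\in\{0,1\}^n$ is realized by some $f\in\mathcal F$ with

$$f(x_i)\ge r_i+\gamma\ \text{ when }b_i=1,\qquad f(x_i)\le r_i-\gamma\ \text{ when }b_i=0.$$

The dimension $\operatorname{fat}_{\mathcal F}(\gamma)$ is the supremum of the lengths of $\gamma$-shattered sequences. It is nonincreasing in $\gamma$.

*Theorem 2:* For every such class and every $0<\epsilon<1$,

$$\frac{\operatorname{fat}_{\mathcal F}(2\epsilon)}8\le\sup_P\log_2\mathcal N(\epsilon,\mathcal F,\mathcal L_1(dP))\le4\operatorname{fat}_{\mathcal F}(\epsilon/8)\log_2\frac9\epsilon.$$

*Comments:*

- This gives (1), which is [5, Theorem 2], with $c_1=17$ and $c_2=1/8$. For $\epsilon\le1/2$ we have $4\log_2(9/\epsilon)\le17[\log_2(1/\epsilon)]^2$. For $\epsilon>1/2$ the constant function $1/2$ is a cover and $\operatorname{fat}_{\mathcal F}(4\epsilon)=0$, so (1) is trivial.
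- The permissibility assumption of [5] is not needed, because the proof handles only finitely many functions at a time.
- The remaining logarithm is necessary. The class of all $[0,1]$-valued functions on $d$ points has dimension at most $d$ at every scale. Under the uniform distribution, an $\epsilon$-ball has volume $(2\epsilon d)^d/d!\le(2e\epsilon)^d$, so a cover needs at least $(2e\epsilon)^{-d}$ balls.
- Apart from its constants, the upper bound is the $\mathcal L_1$ case of the theorem in [10]. Our contribution is the proof, and we do not claim to recover the $\mathcal L_2$ statement.

The upper bound uses only the lemma of Sauer [13] and Shelah [14]. For completeness we include the usual proof, through Pajor's formulation [11]. A set $B\subseteq\{0,1\}^m$ *shatters* $I\subseteq\{1,\dots,m\}$ if every element of $\{0,1\}^I$ is the restriction of a word in $B$.

*Lemma 2:* If $B\subseteq\{0,1\}^m$ shatters no set of size greater than $d$, then $|B|\le\gamma^{-d}(1+\gamma)^m$ for all $0<\gamma\le1$.

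*Proof:* We show by induction on $m$ that every $B$ shatters at least $|B|$ sets. This is clear for $m=0$. For $m\ge1$, split $B$ according to the last bit and delete that bit, obtaining $B_0$ and $B_1$. If either of them shatters $I$, so does $B$. If both do, then $B$ also shatters $I\cup\{m\}$. Hence $B$ shatters at least $|B_0|+|B_1|=|B|$ sets. Under the hypothesis, the number of shattered sets is at most $\sum_{I\subseteq\{1,\dots,m\}}\gamma^{|I|-d}=\gamma^{-d}(1+\gamma)^m$. □

*Proof of Theorem 2:*

*Upper Bound:* Fix $P$, and put $\gamma=\epsilon/8$ and $d=\operatorname{fat}_{\mathcal F}(\gamma)$. If $d=0$, any two functions in $\mathcal F$ differ by less than $2\gamma$ at every point, and one ball suffices. So assume $1\le d<\infty$. Let $f_1,\dots,f_N\in\mathcal F$ have pairwise $\mathcal L_1(dP)$ distances greater than $\epsilon$. It is enough to show that $N\le(9/\epsilon)^{4d}$, since a largest such family is then an $\epsilon$-cover.

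Fix an integer $m\ge0$. Draw $x_1,\dots,x_m$ from $P$ and $r_1,\dots,r_m$ uniformly from $[0,1]$, all independently. The *word* of $f_j$ is the element of $\{0,1\}^m$ whose $i$th bit is $1$ exactly when $f_j(x_i)>r_i$. Call $f_j$ *clear* if $|f_j(x_i)-r_i|\ge\gamma$ for all $i$, and let $B$ be the set of words of clear functions. We make three observations.

1. Each $f_j$ is clear with probability at least $(1-2\gamma)^m$, since each $r_i$ need only avoid an interval of length $2\gamma$.
2. For $j\ne k$, the words of $f_j$ and $f_k$ coincide with probability at most $(1-\epsilon)^m$. Indeed, their $i$th bits differ when $r_i$ falls between $f_j(x_i)$ and $f_k(x_i)$, which has probability $\int|f_j-f_k|\,dP>\epsilon$.
3. If $B$ shatters $I$, then the clear functions $\gamma$-shatter $(x_i)_{i\in I}$ with thresholds $(r_i)_{i\in I}$, so $|I|\le d$. By Lemma 2, $|B|\le\gamma^{-d}(1+\gamma)^m$.

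The number of clear functions is at most $|B|$ plus the number of pairs $j<k$ whose words coincide. Taking expectations gives

$$N(1-2\gamma)^m\le\gamma^{-d}(1+\gamma)^m+N^2(1-\epsilon)^m. \tag{2}$$

We want $m$ to be about $\lambda=(2/\epsilon)\ln N$. To avoid rounding, average (2) over $m\ge0$ with the Poisson weights $e^{-\lambda}\lambda^m/m!$. This replaces each $(1+t)^m$ by $e^{\lambda t}=N^{2t/\epsilon}$. Since $\gamma=\epsilon/8$, the result is

$$N^{1/2}\le(8/\epsilon)^dN^{1/4}+1.$$

Therefore $N^{1/4}\le(8/\epsilon)^d+1\le(9/\epsilon)^d$, as required.

*Lower Bound:* Let $(x_1,\dots,x_n)$ be $2\epsilon$-shattered, with $n\ge1$, and let $P=\frac1n\sum_i\delta_{x_i}$. The map $f\mapsto(f(x_1),\dots,f(x_n))$ preserves distances from $\mathcal L_1(dP)$ to $(\mathbb R^n,\rho)$, and the image of $\mathcal F$ satisfies the hypothesis of Lemma 1. Hence $\mathcal N(\epsilon,\mathcal F,\mathcal L_1(dP))\ge e^{n/8}\ge2^{n/8}$. Taking the supremum over $n$ completes the proof. □

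## References

[1] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine, "Scale-sensitive shattering: Learnability and evaluability at optimal scale," arXiv:2605.13684, 2026.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, vol. 44, no. 4, pp. 615–631, 1997.

[3] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. 62nd IEEE Symp. on Foundations of Computer Science*, 2021.

[4] N. Alon, S. Hanneke, S. Moran, and T. Waknine, "Uniform convergence at optimal rate and scale," arXiv:2610.24336, 2026.

[5] P. L. Bartlett, S. R. Kulkarni, and S. E. Posner, "Covering numbers for real-valued function classes," *IEEE Trans. Inform. Theory*, vol. 43, no. 5, pp. 1721–1724, 1997.

[6] P. L. Bartlett and P. M. Long, "Prediction, learning, uniform convergence, and scale-sensitive dimensions," *J. Comput. Syst. Sci.*, vol. 56, no. 2, pp. 174–190, 1998.

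[7] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, vol. 6, no. 6, pp. 899–929, 1978.

[8] P. Dutta and K. T. Nguyen, "Covering numbers for bounded variation functions," arXiv:1805.09883, 2018.

[9] A. N. Kolmogorov and V. M. Tihomirov, "ε-entropy and ε-capacity of sets in function spaces," *Amer. Math. Soc. Transl. (2)*, vol. 17, pp. 277–364, 1961.

[10] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, pp. 37–55, 2003.

[11] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Paris: Hermann, 1985.

[12] D. Pollard, *Convergence of Stochastic Processes*. New York: Springer, 1984.

[13] N. Sauer, "On the density of families of sets," *J. Comb. Theory*, ser. A, vol. 13, pp. 145–147, 1972.

[14] S. Shelah, "A combinatorial problem; stability and order for models and theories in infinitary languages," *Pacific J. Math.*, vol. 41, pp. 247–261, 1972.
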